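# Quasi-Polynomial Reset Sequences for Deterministic Predictive State Representations and Finite Matrix Monoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudary and Singh showed that a deterministic dynamical system can be represented by the predictions of $r$ end tests, where $r$ may be exponentially smaller than the number of states. We ask whether such a system can also be reset quickly. A reset sequence is a fixed sequence of actions that leads to the same predictive state from every start. Bounds based on counting states are exponential in $r$. We prove that every finite system with deterministic transitions that has a reset sequence has one of length $r^{O(\log^3 r)}$, even if its observations are noisy. The result comes from a theorem on matrices: if rational $n\times n$ matrices generate a finite monoid, then some product of $n^{O(\log^3 n)}$ of them has minimum rank. To our knowledge this is the first subexponential bound in the mortality problem of Almeida and Steinberg.

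## 1 Introduction

A predictive state representation (PSR) describes a controlled system by the outcomes it predicts for a set of tests [2]. Rudary and Singh [1] built a PSR, called the EPSR, from tests that examine only their last observation. For deterministic systems the EPSR is no larger than the POMDP model or the diversity representation of Rivest and Schapire [3]. It can be exponentially smaller than either: their rotate register has $r$ core tests and $2^{r-1}$ states. They left the computational consequences of this compression for future work.

We study whether the compression carries over from models to plans. The plan we consider is the reset, which brings the system to a known state without using any observations. Resets are a basic form of sensorless planning, and some algorithms for learning PSRs assume that one is available [4]. A system with $N$ states that can be reset at all can be reset in $O(N^3)$ steps [6], and may need $(N-1)^2$ steps [5]. No bound in terms of $N$ can therefore give better than an exponential bound in $r$.

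The updates of a deterministic EPSR are linear and generate a finite monoid of rational matrices. Our question is thus tied to a problem of Almeida and Steinberg [7]: if a finite monoid of rational $n\times n$ matrices contains zero, how many generators must be multiplied to produce it? They proved a bound of $2^{O(n^2\log n)}$, and Kiefer and Ryzhikov [8] improved it to $2^{O(n^2)}$. A polynomial bound is known for nonnegative integer matrices [9]. EPSR updates, however, involve subtraction, as both examples in [1] show.

We prove the bound $n^{O(\log^3 n)}$ for all finite monoids of rational matrices. It holds for products of minimum rank, whether or not that rank is zero (Theorem 2). It follows that a deterministic system with $r$ core tests, if it can be reset, can be reset in $r^{O(\log^3 r)}$ steps (Theorem 3). The bounds for zero products and resets extend to finite monoids of complex matrices and to deterministic transitions with noisy observations (Theorem 4). These are existence results, and we leave open whether the true bound is polynomial.

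We first translate the problem into matrices, then introduce a measure of progress for random products and show that it grows geometrically. We derive the bounds from this, and end with a comparison to earlier work and an example.

## 2 Deterministic Systems and Matrix Monoids

**EPSRs** Consider a finite POMDP in which action $a$ moves state $s$ to a single state $s\cdot a$, and let $T^a$ be its transition matrix. We call the system *deterministic* if its observations are deterministic too. An *e-test* $e=a^1\cdots a^ko$ succeeds if the last observation is $o$ when the actions $a^1\cdots a^k$ are executed. Its outcome vector $v(e)$ lists the probability of success from each state.

Following [1], let $Q_V$ be a maximal set of e-tests with linearly independent outcome vectors. Let $V(Q_V)$ be the matrix with these columns, and put $r=|Q_V|$. Row $s$ of this matrix is the *prediction vector* $x_s$, and $X$ denotes the set of these rows. Given the starting state and the actions, the observations are independent. So $x_s$ determines the distribution of all future observations from $s$. For a deterministic system, $Q_V$ is the EPSR and $r$ is its size.

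**Lemma 1** (after Rudary and Singh [1]) *There are $r\times r$ matrices $M_a$ with $x_{s\cdot a}=x_sM_a$ for all $s$ and $a$. They generate a finite monoid. They are rational if the observation probabilities are rational.*

**Proof** Since $T^av(e)=v(ae)$, we have $T^aV(Q_V)=V(Q_V)M_a$ for a unique $M_a$, which is rational when $V(Q_V)$ is. A product of the $M_a$ is determined by the corresponding product of the $T^a$, and there are finitely many of those. □

**Reset sequences** We identify a sequence of actions, or *word*, with the product of its matrices. A word $w$ is a *reset sequence* if $Xw$ has one element. Equivalently, $w$ is zero on the invariant subspace spanned by the differences $x_s-x_{s'}$.

**Matrix monoids** Let $\mathcal M$ be any finite monoid of rational $n\times n$ matrices, with a given set of generators. Matrices act on row vectors. We write $|w|$ for the length of a word and $W(w)$ for its image, so $W(uw)\subseteq W(w)$. The monoid preserves the lattice generated by $\mathbb Z^n\mathcal M$. Hence every integer combination of its elements has an integer characteristic polynomial.

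Whether a word has minimum rank in $\mathcal M$ can be checked with short words. The proof combines two standard tools, an invariant inner product and an ascending chain of subspaces [11].

**Lemma 2** *If $\operatorname{rank}(wuw)=\operatorname{rank}(w)$ for every word $u$ with $0\le|u|\le n^2$, then $w$ has minimum rank.*

**Proof** Put $W=W(w)$. The elements of $\mathcal M$ that map $W$ onto itself act on it as a finite group. Give $W$ a Euclidean norm invariant under this group. By hypothesis, the group contains $uw$ whenever $|u|\le n^2$. For those $u$, the quadratic form
$$D_u(x)=|xuw|^2-|xw|^2$$
on $\mathbb R^n$ vanishes on $W$.

Let $\mathcal D_\ell$ be the span of the forms $D_u$ with $|u|\le\ell$. For a generator $a$ we have $D_{au}(x)=D_u(xa)+D_a(x)$. So once $\mathcal D_{\ell+1}=\mathcal D_\ell$, the chain is constant, and this happens for some $\ell\le n^2$. Therefore every $D_u$ vanishes on $W$, and every $uw$ is injective on $W$. Thus $\operatorname{rank}(u)\ge\operatorname{rank}(wuw)=\operatorname{rank}(w)$ for all $u$. □

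Lemma 2 lowers the rank by at least one at the price of doubling the length, which gives an exponential bound. To do better we must remove many dimensions at once.

## 3 A new measure of progress

Rank records how many directions are missing from the image of a word. We shall also record where those directions lie, by averaging the projections onto them over random words. If the rank stays high, the small eigenvalues of this average must grow geometrically from one time scale to the next. They are bounded, so they must have started extremely small. Integrality will rule that out.

Throughout this section $\mathcal M$ is a finite monoid of rational $d\times d$ matrices with $d\ge2$. We assume it is *irreducible*: its only invariant subspaces in $\mathbb Q^d$ are $0$ and $\mathbb Q^d$. Its rational span $\mathcal A$ is then a simple algebra. By Wedderburn's theory, every right ideal of $\mathcal A$ has the form $e\mathcal A$ with $e^2=e$.

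### 3.1 Short words miss every direction

**Lemma 3** *Either some word of length at most $d^2$ has minimum rank, or there are words $a_1,\dots,a_d$ of length at most $3d^2$ with $W(a_1)\cap\dots\cap W(a_d)=0$.*

**Proof** For $|w|\le 3d^2$ define the subspace
$$I(w)=\bigcap\{W(v): v\text{ ends in }w,\ |v|\le3d^2\}$$
of $\mathbb Q^d$. Then $I(sw)\supseteq I(w)$ whenever both are defined. If $I$ of the empty word is zero, then $d$ of the subspaces in the intersection suffice, and the second alternative holds. Otherwise choose $z\ne0$ in it.

Start with the empty word $w$. As long as some word $s$ with $|s|<d$ has $I(sw)\ne I(w)$, replace $w$ by $sw$. Each replacement raises the dimension. We therefore end with $|w|\le(d-1)^2$ and $I(sw)=I(w)$ for all $|s|<d$.

Fix such an $s$. If $v=bsw$ has length at most $3d^2$, then $z\in W(b)$, so $zsw\in W(v)$. Hence $zsw\in I(sw)=I(w)$. By irreducibility, the vectors $zs$ with $|s|<d$ span $\mathbb Q^d$. It follows that
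$$W(w)\subseteq I(w)\subseteq W(wuw)\qquad\text{for all }|u|\le d^2 .$$
By Lemma 2, $w$ has minimum rank. □

The next lemma is a pigeonhole argument in the manner of Siegel's lemma.

**Lemma 4** *For every $a\in\mathcal M$ there is a polynomial $p$ of degree less than $6d^2$, with coefficients in $\{0,\pm1\}$, such that the kernel of $p(a)$ is $W(a^d)$.*

**Proof** The space is the direct sum of $W(a^d)$ and $\ker a^d$. On the first summand $a$ acts as a map $\bar a$ of finite order, and on the second it is nilpotent.

Let $D=6d^2$, and let $c$ range over the polynomials of degree less than $D$ with coefficients in $\{0,1\}$. The integers $\operatorname{tr}(c(\bar a)\bar a^i)$, $0\le i<d$, have absolute value at most $dD$. They determine the values of $c$ at the eigenvalues of $\bar a$ through a Vandermonde system. Since $\bar a$ is diagonalizable, they determine $c(\bar a)$.

Because $2^D>(2dD+1)^d$, two of these polynomials agree at $\bar a$. Divide their difference by a power of the variable to get $p$ with $p(0)\ne0$. Then $p(a)$ is zero on the first summand and invertible on the second. □

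Until Theorem 1, assume the second alternative of Lemma 3. Choose at most $d^2$ words $u_l$, of length less than $d^2$, that span $\mathcal A$. Let $\mathcal L$ be the list consisting of the $u_l$ and all powers $a_i^j$ with $0\le j<6d^2$. It has $m\le7d^3$ entries, each of length at most $18d^4$.

### 3.2 Random products

We fix some parameters. Put $\Gamma=84d^9$, let $J$ be the least integer with $2^J>63d^4\Gamma^4$, and put $\delta=2^{-J}$. Thus $J=O(\log d)$ and $1/\delta=d^{O(1)}$. Let $K=d^{C_0}$, where the absolute integer constant $C_0$ is large enough that
$$K\ge 33Ad/\delta^3,\qquad\text{with }A=d\ln(\Gamma K^J). \tag{1}$$
Such a constant exists because $A=O(C_0\,d\log^2d)$.

Let $Y_t$ be a product of $t$ independent uniform entries of $\mathcal L$. Given a Euclidean norm on $\mathbb R^d$, write $\|w\|$ for the operator norm. Write $\operatorname{vol}(w)$ for the product of the nonzero singular values of $w$, with $\operatorname{vol}(0)=1$.

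**Lemma 5** *There is a Euclidean norm on $\mathbb R^d$ such that:*

*(a) $\mathbb E|xY_t|^2\le(1+2/K)|x|^2$ for all $x$ and all $t\le K^{J-1}$;*

*(b) $\|s\|^2\le14d^3$ for all $s\in\mathcal L$;*

*(c) $|\ln\operatorname{vol}(w)|\le A$ for all $w\in\mathcal M$.*

**Proof** No element of $\mathcal M$ increases the norm $x\mapsto\max_{w\in\mathcal M}\|xw\|_\infty$. By John's theorem [12], every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm. So some Euclidean norm satisfies $|xw|_0\le\sqrt d\,|x|_0$ for all $w\in\mathcal M$. With $\varepsilon=K^{-J}$, define
$$|x|^2=\sum_{t\ge0}(1+\varepsilon)^{-t}\,\mathbb E|xY_t|_0^2 .$$
Then $\mathbb E|xY_1|^2\le(1+\varepsilon)|x|^2$. Iterating gives (a). Keeping one term of the expectation gives $\|s\|^2\le2m$, which is (b).

We also have $|x|_0^2\le|x|^2\le d(1+1/\varepsilon)|x|_0^2$. Hence $\|w\|^2\le2d^2K^J$ for all $w\in\mathcal M$, and $\ln\operatorname{vol}(w)\le A$.

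For the lower bound, let $w$ have rank $\rho\ge1$. Writing $w\mathcal A=e\mathcal A$ shows that $wu$ is an idempotent of rank $\rho$ for some $u\in\mathcal A$. So the trace of the exterior power $\Lambda^\rho(w\sum_lc_lu_l)$ is a nonzero polynomial of degree $\rho$ in the $c_l$. It is therefore nonzero for some choice of $c_l\in\{0,\dots,d\}$. Its value there is an integer, being a coefficient of a characteristic polynomial up to sign.

The matrix $\Lambda^\rho w$ has rank one and norm $\operatorname{vol}(w)$. By (b), $\|\sum_lc_lu_l\|\le\Gamma$. So $1\le\operatorname{vol}(w)\Gamma^\rho$, and $\ln\operatorname{vol}(w)\ge-A$. □

From now on we use orthonormal coordinates for this norm. Let $P_w$ be the orthogonal projection onto $W(w)$. For $0\le j\le J$, let $\mu_j$ be the distribution of $Y_t$ with $t$ uniform in $\{1,\dots,K^j\}$. In particular, $\mu_0$ is uniform on $\mathcal L$.

Call a pair $(w,v)$ *good* if
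$$(1-\delta)|x|^2\le|xv|^2\le(1+\delta)|x|^2\qquad\text{for all }x\in W(w).$$
The next lemma says that a short random word is usually almost an isometry on the image of a long one. It is a quantitative relative of the theorem on dark subspaces of Maassen and Kümmerer [13].

**Lemma 6** *Let $j<J$. If $w\sim\mu_{j+1}$ and $v\sim\mu_j$ are independent, then $(w,v)$ is good with probability at least $1-\delta$.*

**Proof** The distributions of $wv$ and $w$ are within $1/K$ in total variation, because the distributions of their numbers of factors are. Let $B$ be the event that $\operatorname{rank}(wv)<\operatorname{rank}(w)$. Comparing expected ranks gives $\Pr(B)\le d/K$.

Let $g_1,\dots,g_\rho$ be the eigenvalues of the quadratic form $|xv|^2$ on $W(w)$. By Lemma 5(a), $\mathbb E\sum_i(g_i-1)\le2d/K$. The sum is always at least $-d$, so
$$\mathbb E\Big[1_{B^c}\sum_i(g_i-1)\Big]\le\frac{2d+d^2}{K}.$$

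Outside $B$ we have $\sum_i\ln g_i=2\ln\operatorname{vol}(wv)-2\ln\operatorname{vol}(w)$. By Lemma 5(c), the right side is always at most $4A$ in absolute value, and its expectation is at least $-4A/K$. Hence
$$\mathbb E\Big[1_{B^c}\sum_i\ln g_i\Big]\ge-\frac{4A(d+1)}{K}.$$
Subtracting, and using $A\ge d\ge2$, we get
$$\mathbb E\Big[1_{B^c}\sum_i(g_i-1-\ln g_i)\Big]\le\frac{8Ad}{K}.$$

Each term $g-1-\ln g$ is nonnegative, and it is at least $\delta^2/4$ when $|g-1|\ge\delta$. By Markov's inequality, the pair fails to be good with probability at most $d/K+32Ad/(K\delta^2)$. This is at most $\delta$ by (1). □

### 3.3 The deficit doubles

Define the *deficit* at scale $j$ to be the positive semidefinite matrix
$$H_j=\mathbb E_{w\sim\mu_j}(I-P_w).$$
For a symmetric matrix $H$, let $h_1(H)\le\dots\le h_d(H)$ be its eigenvalues, and let $F_q(H)$ be the sum of the $q$ smallest. We use two classical facts [15].

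- (Ky Fan) $F_q(H)$ is the minimum of $\operatorname{tr}(PH)$ over orthogonal projections $P$ of rank $q$. So $F_q$ is monotone, concave and superadditive.
- (Weyl) If $E$ is positive semidefinite of rank at most $k$, then $h_{i+k}(H-E)\ge h_i(H)$.

**Lemma 7** *Suppose every product of at most $K^J$ entries of $\mathcal L$ has rank at least $d-k$. Then for $j<J$ and $2k\le q\le d-2k$,*
$$F_q(H_j)\le\tfrac12F_{q+2k}(H_{j+1})+4d\delta .$$

**Proof** Take independent $w\sim\mu_{j+1}$ and $v\sim\mu_j$. Write $H=H_{j+1}$ and $R=I-H=\mathbb E P_w$. For fixed $v$, let $\beta(v)$ be the probability over $w$ that $(w,v)$ is not good, and put
$$\Delta(v)=P_v-\mathbb E_wP_{wv}.$$
This matrix is positive semidefinite because $W(wv)\subseteq W(v)$. We claim that
$$h_{i+2k}(\Delta(v))\ge h_i(H)-2\delta-\beta(v)\qquad(1\le i\le d-2k). \tag{2}$$
This is trivial if $\beta(v)=1$, so assume that some $w$ in the support of $\mu_{j+1}$ makes a good pair with $v$.

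For a good pair, $v^TP_wv$ has image $W(wv)$, and its nonzero eigenvalues lie in $[1-\delta,1+\delta]$. Thus $P_{wv}\preceq v^TP_wv+\delta I$. Averaging over $w$ gives
$$\mathbb E_wP_{wv}\preceq v^TRv+(\delta+\beta(v))I. \tag{3}$$

A good pair also shows that $|xv|^2\le(1+\delta)|x|^2$ on a subspace of codimension at most $k$. So at most $k$ eigenvalues of $vv^T$ exceed $1+\delta$. Since $R\preceq I$, it follows that
$$R^{1/2}vv^TR^{1/2}\preceq R+\delta I+E$$
for a positive semidefinite $E$ of rank at most $k$. The left side has the same eigenvalues as $v^TRv$. Weyl's inequality and (3) now give
$$h_{i+k}(I-\mathbb E_wP_{wv})\ge h_i(H)-2\delta-\beta(v).$$
We obtain $\Delta(v)$ from $I-\mathbb E_wP_{wv}$ by subtracting $I-P_v$, which has rank at most $k$. A second use of Weyl's inequality proves (2).

Sum (2) over $i\le q-2k$. The first $2k$ eigenvalues of $\Delta(v)$ are nonnegative, and $\mathbb E\beta(v)\le\delta$ by Lemma 6. Therefore
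$$\mathbb E_vF_q(\Delta(v))\ge F_{q-2k}(H)-3d\delta .$$
Since $wv$ and $w$ are within $1/K$ in total variation, we also have
$$H_j+\mathbb E_v\Delta(v)=I-\mathbb EP_{wv}\preceq H+\delta I.$$
Apply $F_q$ to both sides, using superadditivity and concavity. The result is
$$F_q(H_j)\le F_q(H)-F_{q-2k}(H)+4d\delta .$$
The difference on the right is the sum of the eigenvalues of $H$ numbered $q-2k+1,\dots,q$. The next $2k$ eigenvalues are at least as large, so this sum is at most $\frac12F_{q+2k}(H)$. □

We now show that $H_0$ cannot be as small as Lemma 7 would require. An invertible integer matrix of moderate norm cannot have many tiny singular values. This is the observation behind Lück's approximation theorem [14].

**Theorem 1** *There is an absolute constant $c>0$ with the following property. In every finite irreducible monoid of rational $d\times d$ matrices, $d\ge2$, some word of length $d^{O(\log d)}$ either has minimum rank or has rank at most $(1-c/\ln d)\,d$.*

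**Proof** In the first alternative of Lemma 3 there is nothing to prove, so assume the second. Put
$$q=\lceil d/2\rceil,\qquad k=\lfloor(d-q)/(2J)\rfloor .$$
Suppose, for a contradiction, that every product of at most $K^J$ entries of $\mathcal L$ has rank at least $d-k$. We have $2k\le q$ and $q+2kJ\le d$, so Lemma 7 can be applied $J$ times:
$$F_q(H_0)\le2^{-J}F_{q+2kJ}(H_J)+8d\delta\le9d\delta .$$
Let $Z$ be spanned by orthonormal eigenvectors for the $q$ smallest eigenvalues of $H_0$. Recall that $H_0$ is the average of $I-P_s$ over the $m$ entries of $\mathcal L$. So every unit vector $z\in Z$ and every $s\in\mathcal L$ satisfy
$$|z-zP_s|^2\le9md\delta\le63d^4\delta<\Gamma^{-4}. \tag{4}$$

Use Lemma 4 to choose $b_i=p_i(a_i)$ with kernel $W(a_i^d)$. These kernels have zero intersection. Write $\sum_ib_i\mathcal A=e\mathcal A$ with $e$ idempotent. Then $b_i=eb_i$, so the kernel of $e$ lies in the kernel of every $b_i$. This forces $e=I$.

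Hence $I$ is a linear combination of the matrices $b_iu_l$. The determinant of
$$b=\sum_{i,l}c_{il}\,b_iu_l$$
is thus a nonzero polynomial of degree $d$ in the $c_{il}$. Choose $c_{il}\in\{0,\dots,d\}$ at which it is nonzero. Its value is an integer, so $|\det b|\ge1$.

On the other hand, $b$ has at most $d^3$ terms, and each $b_i$ is a signed sum of at most $6d^2$ entries of $\mathcal L$. Lemma 5(b) gives
$$\|b\|\le\sum_{i,l}c_{il}\|b_i\|\|u_l\|\le d^3\cdot d\cdot6d^2\cdot14d^3=\Gamma .$$
For $s=a_i^d\in\mathcal L$ we have $zb_i=(z-zP_s)b_i$. By (4) and the same estimate, $|zb|<\Gamma^{-1}$ for every unit $z\in Z$. Hadamard's inequality, in an orthonormal basis extending one of $Z$, gives
$$|\det b|<\Gamma^{-q}\,\Gamma^{d-q}\le1 .$$
This is a contradiction.

So some word of length at most $18d^4K^J=d^{O(\log d)}$ has rank at most $d-k-1$. Finally, $k+1>(d-q)/(2J)\ge d/(6J)$ and $J=O(\log d)$. □

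## 4 Short Reset Sequences for Deterministic Dynamical Systems

We now remove the assumption of irreducibility and repeat the reduction in rank.

**Theorem 2** *If a set of rational $n\times n$ matrices generates a finite monoid, then some product of $n^{O(\log^3n)}$ of them has minimum rank. The bound does not depend on the number of matrices or on their entries.*

**Proof** Let $f(n)$ be the supremum of the length of a shortest word of minimum rank, over all such sets in dimension at most $n$. Then $f(0)=0$ and $f(1)\le1$.

First consider an irreducible monoid in dimension $d\ge2$, and let $w$ be the word from Theorem 1. Suppose $w$ does not have minimum rank, and put $d'=\operatorname{rank}(w)\le(1-c/\ln d)d$. The words $uw$ with $|u|\le d^2$ map $W(w)$ into itself. Their restrictions generate a finite monoid of rational $d'\times d'$ matrices. Let $y$ be a product of at most $f(d')$ of these words whose restriction has minimum rank.

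For $|u|\le d^2$ we have
$$(wy)\,u\,(wy)=w\cdot y(uw)y ,$$
and the restriction of $y(uw)y$ lies in the smaller monoid. So this word has the same rank as $wy$. By Lemma 2, $wy$ has minimum rank in the original monoid. Its length is at most $(f(d')+1)(|w|+d^2)$.

Now consider any finite monoid in dimension $n\ge2$. Put it in block triangular form over $\mathbb Q$, with irreducible diagonal blocks. Choose a word of minimum rank for each block, and let $z$ be the concatenation of these words. Then $z$ has minimum rank in every block.

For any word $u$, the rank of $u^n$ is the number of its nonzero eigenvalues. It therefore equals the sum of the ranks of the diagonal blocks of $u^n$. Hence $\operatorname{rank}(z^n)\le\operatorname{rank}(u^n)\le\operatorname{rank}(u)$, and $z^n$ has minimum rank.

There are at most $n$ blocks, so the two steps together give
$$f(n)+1\le n^{O(\log n)}\Big(f\big(\lfloor(1-c/\ln n)\,n\rfloor\big)+1\Big).$$
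After $O(\log^2n)$ iterations the dimension is at most one. Thus $f(n)=n^{O(\log^3n)}$. □

**Theorem 3** *For every finite deterministic system whose EPSR has size $r$, there is an action sequence $w$ of length $r^{O(\log^3r)}$ such that:*

*(a) $|Xw|\le|Xu|$ for every action sequence $u$. In particular, if the system has a reset sequence, then $w$ is one.*

*(b) After $w$, every action sequence can be undone: for each $u$ there is a $u'$ with $xwuu'=xw$ for all $x\in X$.*

**Proof** By Lemma 1 and Theorem 2, some word $w$ of the stated length has minimum rank. For any $u$ we then have $\operatorname{rank}(wuw)=\operatorname{rank}(w)$, so $uw$ is a bijection of $W(w)$. Therefore
$$|Xw|=|Xwuw|\le|Xwu|\le|Xu|,$$
which is (a). The bijection has some finite order $j$, and $u'=w(uw)^{j-1}$ gives (b). □

### 4.1 Matrix mortality and e-tests

The general bounds of Almeida and Steinberg [7] and of Kiefer and Ryzhikov [8] come from counting the elements of an irreducible monoid. Such a monoid can have $2^{\Omega(n^2)}$ elements [8], so counting alone cannot go further. Bumpus et al. [10] bound the length needed to reach an arbitrary element by $2^{O(n^2\log n)}$; see [16] for recent work on the related finiteness problem. The $O(n^5)$ bound of Kiefer and Mascle [9] follows individual paths in an unambiguous automaton, and so depends on the absence of cancellation.

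Deterministic EPSRs with two observations are essentially the image-binary automata of Kiefer and Widdershoven [17]. They turn out to capture the whole mortality problem, even over $\mathbb C$. Let $\operatorname{Reset}(r)$ be the worst-case length of a shortest reset sequence, over deterministic systems of EPSR size at most $r$ that have one. Let $\operatorname{Zero}(n)$ be the worst-case length of a shortest zero product, over finite monoids of complex matrices of dimension at most $n$ that contain zero.

**Lemma 8** $\operatorname{Reset}(r)\le\operatorname{Zero}(r)$, *and* $\operatorname{Zero}(n)\le n^2\operatorname{Reset}(n^2+1)$.

**Proof** The first inequality follows from the description of resets in Section 2.

For the second, put the monoid in block triangular form over $\mathbb C$ with irreducible diagonal blocks. If a word is zero in every diagonal block, its $n$th power is zero. So it suffices to find a zero word of length at most $\operatorname{Reset}(n^2+1)$ in an irreducible monoid.

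Choose a nonzero element $w$ of least rank. Each $uw$ is then either zero or bijective on $W(w)$. The bijections generate a finite group. Give $W(w)$ an invariant Hermitian norm, and fix a unit vector $x\in W(w)$. Then $|xuw|^2\in\{0,1\}$ for every $u$.

Build a deterministic system whose states are the vectors $xu$ and whose actions are the generators. On arrival in state $y$, it emits the bit $|yw|^2$. Each outcome vector is a Hermitian form in $y$, or one minus such a form. So the EPSR has size at most $n^2+1$.

A zero word resets this system. Conversely, let $z$ be any reset sequence. The state $0$ is fixed by every action, so each state $xuz$ has the same predictions as $0$. Thus $xuzvw=0$ for all words $u$ and all nonempty words $v$. The empty $v$ can be included too. Indeed, by irreducibility some $vw$ is bijective on $W(w)$, so $xuzw\ne0$ would give $xuz(wv)w\ne0$. Here $wv$ can be taken nonempty unless every generator is zero, in which case the lemma is trivial.

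By irreducibility, the vectors $xu$ span the space. Also $\{y: yvw=0\text{ for all }v\}$ is a proper invariant subspace, and hence is zero. Therefore $z=0$. □

**Theorem 4** *(a) If complex $n\times n$ matrices generate a finite monoid containing zero, then some product of $n^{O(\log^3n)}$ of them is zero.*

*(b) Suppose a finite POMDP has deterministic transitions, arbitrary observation probabilities, and $|Q_V|=r$. If it has a reset sequence, then it has one of length $r^{O(\log^3r)}$.*

**Proof** Part (a) follows from Lemma 8 and Theorem 3. For (b), apply (a) to the matrices of Lemma 1, restricted to the span of the differences of prediction vectors. □

### 4.2 Resetting can be Much Faster than Steering

One might hope to explain these theorems by showing that all distances are small in a system with a small EPSR. The following version of a classical example shows that they are not.

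Take $k$ dials whose numbers of positions are the first $k$ primes $p_1,\dots,p_k$. The action *turn* advances every dial by one position, and *clear* sets every dial to zero. Both emit $0$. The action *look*$_i$ changes nothing and reports whether dial $i$ is at zero. All states are mutually reachable and have different prediction vectors.

Every outcome vector depends on at most one dial, so $r\le\sum_ip_i$. Yet moving every dial from position $0$ to position $-1$ takes $\prod_ip_i-1$ actions. By the prime number theorem this is $e^{\Omega(\sqrt{r\log r})}$. Thus no quasi-polynomial bound holds for steering between two known states. Such a bound does hold for a reset, which must work from all states at once.

## 5 Conclusions and Future Work

For finite systems with deterministic transitions, the compression offered by e-tests extends to reset sequences. When a reset exists, there is one of length quasi-polynomial in the number of core e-tests, however many states the system has. The underlying theorem gives a quasi-polynomial bound for products of minimum rank in every finite monoid of rational matrices.

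Černý's automata [5], with the state observed, show that $(r-1)^2$ steps can be necessary. We do not know whether polynomially many always suffice. By Lemma 8, this question about EPSRs is equivalent to the same question about zero products in finite matrix monoids. Our proof loses its polynomial character both in the $O(\log d)$ time scales of Theorem 1 and in the recursion of Theorem 2. We have also not addressed how efficiently the sequences can be computed from a given EPSR.
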